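# Probabilistic Contrastive Learning Needs Exponentially Many Samples to Recover Aleatoric Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

The MCInfoNCE loss provably recovers the aleatoric uncertainty of ambiguous inputs when it uses infinitely many negatives and Monte Carlo samples (Kirchhof et al., 2023). We determine how far these two budgets can be reduced when the latent dimension is large. Both must be exponential in the dimension, and we find the exact exponents. For the negatives, the exponent is the mutual information between the latents of a positive pair. For the Monte Carlo samples, it is the part of that information which ambiguity destroys. Below either threshold, there is a correctly specified process on which every global minimizer is overconfident, by an amount we give in closed form. Its credible sets have vanishing coverage. If either budget is subexponential, the predicted variance vanishes altogether.

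## 1. Introduction

A blurred or cropped image is compatible with many latents. Kirchhof et al. (2023) model this by a von Mises–Fisher (vMF) posterior on the sphere $\mathcal S^{D-1}$. They prove that the minimizer of their MCInfoNCE loss predicts the true concentration of this posterior for every input.

Their theorem concerns an idealized loss, with $M\to\infty$ negatives and an exact expectation over the predicted embeddings. Training uses a finite $M$ and replaces the expectation by $K$ samples. The authors observe overconfident predictions, attribute them to Monte Carlo bias, and find that a few samples remove most of it at $D=10$. This leaves open which budgets the guarantee needs.

We answer this question as $D\to\infty$, keeping the cosine similarities of the model fixed. Consider inputs that are all equally ambiguous. A minimizer behaves as if the latents $z,z^+$ of a positive pair $x,x^+$ shared only

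$$
\min\big\{\mathrm{MI}(z;z^+),\ \ \log M,\ \ \mathrm{MI}(x;x^+)+\log K\big\}
$$

nats of mutual information, up to $o(D)$. When this is less than $\mathrm{MI}(z;z^+)$, the encoder attributes too much of the difference between $x$ and $x^+$ to their latents and too little to ambiguity. When it is at most $\mathrm{MI}(x;x^+)$, the encoder reports no ambiguity at all. This happens with unlimited data, the correct posterior family, the correct temperature, and exact optimization over measurable encoders.

We make three contributions. **(1)** We compute the learned uncertainty on this process for every growth rate of $K$ and $M$. **(2)** We show that the resulting thresholds suffice for heteroscedastic processes too, so their exponents are sharp. **(3)** We show that exponential budgets remain necessary if the uniformity constraint of the original theorem is dropped.

## 2. Related Works

**Identifiability.** Zimmermann et al. (2021) show that InfoNCE recovers spherical latents up to a rotation. Kirchhof et al. (2023) extend this to posteriors, and theirs is the closest result to ours. We know of no earlier characterization of MCInfoNCE minimizers at finite budgets. Lower bounds on mutual information are known to saturate at the logarithm of the sample size (Poole et al., 2019; McAllester & Stratos, 2020). That fact concerns the value of the loss: the optimal InfoNCE critic is the same for every $M$ (Ma & Collins, 2018). For MCInfoNCE the minimizer itself moves, and it stays wrong after $\log M$ has passed $\mathrm{MI}(x;x^+)$.

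**Probabilistic Embeddings.** Variance collapse has been observed in stochastic contrastive learning (Ramapuram et al., 2021), and probabilistic encoders are often trained with a regularizer toward a prior (Oh et al., 2019; Jeong et al., 2025). Peng et al. (2026) expand a vMF class score when concentration and dimension grow together, at bounded inverse temperature. They analyze a given score, whereas we analyze minimizers.

**Importance Sampling.** The $K$-sample loss is an importance weighted bound (Burda et al., 2016). Importance sampling needs about $e^{\mathrm{KL}}$ samples (Chatterjee & Diaconis, 2018), and Daudel et al. (2023) show that such bounds degenerate in high dimensions at subexponential budgets. Exponential budgets lead to the random energy model (Derrida, 1981), as in the kernel density analysis of Biroli & Mézard (2024). We borrow the fractional moment bound used for that model, and the random coding argument of Gallager (1965). The additional difficulty here is that the encoder chooses the sampling distribution, so the bounds must hold over all encoders and identify those that nearly attain them.

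## 3. Probabilistic Generative Processes in High Dimensions

Let $\sigma$ be the uniform distribution on $\mathcal S^{D-1}$, and put

$$
I(a)=-\tfrac12\log(1-a^2),\qquad I'(a)=\frac{a}{1-a^2}.
$$

A vMF with concentration $\kappa=DI'(a)$ is said to have **sharpness** $a$. Its samples have cosine $a+o(1)$ with its location. Sharpness $0$ gives $\sigma$, and sharpness $1$ gives a point mass. For $a<1$, its density with respect to $\sigma$ is

$$
k_a(\mu,z)=\frac{e^{DI'(a)\mu^\top z}}{Z(DI'(a))},\qquad Z(\kappa)=\int e^{\kappa\mu^\top z}\,d\sigma(z).
$$

We use the model of Kirchhof et al. (2023), with one process for each $D$. The latent $z$ is uniform. Its positive $z^+$ is vMF around $z$ with fixed sharpness $\gamma\in(0,1)$, so $\kappa_{\rm pos}=D\theta$ with $\theta=I'(\gamma)$. Each latent independently generates an observation. The posterior $P(z|x)$ is vMF with location $\mu(x)$ and sharpness $\rho(x)\in[\rho_0,\rho_1]$, a fixed subinterval of $(0,1)$. Concentrations of order $D$ are exactly those for which these cosines stay away from $0$ and $1$. We write

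$$
\lambda=\gamma\rho_0^2 .
$$

A process is **isotropic** if $\mu(x)$ is uniform and independent of $\rho(x)$. It is **homogeneous** if also $\rho\equiv\rho_0$. For example, $x$ may be any injective function of a vMF-perturbed copy of $z$. We have $\mathrm{MI}(z;z^+)=DI(\gamma)+o(D)$. For a homogeneous process, $\mathrm{MI}(x;x^+)=DI(\lambda)+o(D)$; see (7).

## 4. Probabilistic Contrastive Learning on a Budget

### 4.1 MCInfoNCE with Finitely Many Samples

An encoder $Q$ measurably assigns to each $x$ a vMF with location $\hat\mu(x)$ and sharpness $\hat\rho(x)\in[0,1]$. We call it **uniform** if $\int Q(\cdot|x)\,dP(x)=\sigma$. The theorem of Kirchhof et al. (2023) assumes this property.

Draw a positive pair $(x,x^+)$ and independent negatives $x_1^-,\dots,x_M^-\sim P(x)$. Given these, draw $K$ independent embeddings of each from $Q$. The training loss is

$$
\mathcal L(Q)=-\mathbb E\log W,\qquad W=\frac1K\sum_{k=1}^K w_k,
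$$

$$
w_k=\frac{e^{D\theta z_k^\top z_k^+}}{\frac1M e^{D\theta z_k^\top z_k^+}+N_k},\qquad N_k=\frac1M\sum_{j=1}^M e^{D\theta z_k^\top z^-_{j,k}}.
$$

For $K=\infty$, $W$ is the expectation of $w_1$ given the observations. We assume

$$
D^{-1}\log K\to r\in[0,\infty],\qquad D^{-1}\log M\to m\in[0,\infty].
$$

Constant and polynomial budgets have rate $0$.

The shifted loss $\bar{\mathcal L}=\mathcal L+\log M$ is a cross-entropy with positive infimum. A sequence of encoders is **near-optimal** in a class if

$$
\bar{\mathcal L}(Q)\le\inf\bar{\mathcal L}+o(D)\quad\text{and}\quad\bar{\mathcal L}(Q)\le2\inf\bar{\mathcal L},
$$

with infima over that class. Such sequences always exist, and they include all global minimizers.

### 4.2 Provably Learning Overconfident Posteriors

We first compare the finite loss to the idealized loss at another temperature (Proposition 4.1) and show that the comparison is tight (Proposition 4.2). We then show that a near-minimizer of that idealized loss has a determined sharpness (Proposition 4.3). Small $M$ needs a separate argument (Proposition 4.4). All proofs are in Appendix A.

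For a uniform $Q$ and $c\in(0,\gamma]$, define

$$
h_{Q,c}(x,x^+)=\iint k_c(z,z^+)\,Q(dz|x)\,Q(dz^+|x^+).
$$

This is a probability density with respect to $P(x)P(x^+)$. The true density of positive pairs is $h=h_{P,\gamma}$. Put

$$
\mathrm{MI}=\mathbb E\log h=\mathrm{MI}(x;x^+),\qquad \Delta_c(Q)=\mathbb E\log\frac{h}{h_{Q,c}}\ge0 .
$$

Thus $\Delta_c(Q)$ is the excess idealized loss when $\kappa_{\rm pos}$ is replaced by $DI'(c)$ in the loss, measured against the true pair density. Finally, define $b\in[0,\gamma]$ and $\phi$ by

$$
I(b)=\min\{I(\gamma),m\},\qquad \phi(u)=I(b)+\theta(u-b).
$$

**Proposition 4.1 (A budget acts as a temperature).** *Let $m>0$ and let $Q$ be uniform. Then*

$$
-\mathcal L(Q)\le \mathrm{MI}-\Delta_b(Q)+o(D).\tag{1}
$$

*If $r<\infty$ and $0<c<b$, then also*

$$
-\mathcal L(Q)\le D(\phi(c)-r)+\frac{\theta}{I'(c)}\big[\mathrm{MI}+Dr-DI(c)-\Delta_c(Q)\big]+o(D).\tag{2}
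$$

Let $Q^c$ be the encoder with $\hat\mu=\mu$ and $\hat\rho=\rho\sqrt{\gamma/c}$. Call $c\le\gamma$ **admissible** if $c=\gamma$, or if the process is isotropic and $c\ge\gamma\rho_1^2$. In both cases $Q^c$ is a uniform encoder.

**Proposition 4.2 (Rescaled posteriors attain the bounds).** *Let $c\le b$ be admissible and $r>I(c)-I(\lambda)$. Then*

$$
-\mathcal L(Q^c)\ge\mathrm{MI}+D(\phi(c)-I(c))-o(D).
$$

*For a homogeneous process and $c=\lambda\le b$, this holds for every $K$.*

The next step is a robust version of the original identifiability theorem. It tolerates any excess loss that is sublinear in $D$.

**Proposition 4.3 (An approximate fit determines the sharpness).** *If $Q$ is uniform and $\Delta_c(Q)=o(D)$, then $\hat\rho(x)-\rho(x)\sqrt{\gamma/c}\to0$ in probability.*

When $m<I(\lambda)$, the optimal cross-entropy is exponentially small, and bounds with error $o(D)$ say nothing. The loss is then governed by rare events in which a negative outranks the positive. Noise in the embedding makes these events exponentially more frequent.

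**Proposition 4.4 (Few negatives make the most ambiguous inputs look certain).** *Let the process be isotropic with $P(\rho(x)=\rho_0)\ge p_0$ for a constant $p_0>0$. Let $m<I(\lambda)$ and let $K\le\infty$ be arbitrary. If $Q$ is near-optimal among uniform encoders, or among all encoders, then for every $a<1$,*

$$
P\big(\rho(x)=\rho_0,\ \hat\rho(x)\le a\big)\le e^{-\Omega(D)}.
$$

Together, these propositions give our main result.

**Theorem 4.5 (The uncertainty learned at each budget).** *Let the process be homogeneous and let $Q$ be near-optimal among uniform encoders. Define $c\in[0,\gamma]$ by*

$$
I(c)=\min\{I(\gamma),\ m,\ I(\lambda)+r\}.
$$

*Then, in probability,*

$$
\hat\rho(x)\to\min\big\{1,\ \rho_0\sqrt{\gamma/c}\big\},
$$

*where the limit is $1$ if $c=0$. If $c<\gamma$, then for every level $p<1$ and all orthogonal matrices $R_D$, the highest-density $p$-credible set of $Q(\cdot|x)$ contains $R_Dz$ with probability tending to $0$. Here $z$ is the true latent of $x$.*

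There are three phases.

| Budget | Limit of $\hat\rho$ |
|---|---|
| $m\ge I(\gamma)$ and $r\ge I(\gamma)-I(\lambda)$ | $\rho_0$ (correct) |
| $m\le I(\lambda)$ or $r=0$ | $1$ (collapsed, $\hat\kappa/\kappa\to\infty$) |
| Otherwise | $\sqrt{\lambda/c}\in(\rho_0,1)$ (overconfident) |

Neither budget can substitute for the other. In particular, exact integration does not repair a shortage of negatives. The next theorem shows that the homogeneous process is the worst case.

**Theorem 4.6 (The thresholds suffice under heteroscedasticity).** *Let $b$ be admissible, let $r>I(b)-I(\lambda)$, and let $Q$ be near-optimal among uniform encoders. Then $\hat\rho(x)-\rho(x)\sqrt{\gamma/b}\to0$ in probability. In particular, if*

$$
m\ge I(\gamma)\quad\text{and}\quad r>I(\gamma)-I(\lambda),
$$

*then $\hat\kappa(x)/\kappa(x)\to1$ in probability for every process of Section 3, isotropic or not.*

For admissible $b<\gamma$, the theorem describes an encoder that orders inputs correctly by ambiguity while underestimating the ambiguity of all of them.

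### 4.3 Collapse Persists without Uniformity

Training does not enforce uniformity. An unconstrained encoder can, for instance, change its effective temperature by crowding its outputs into a cap. This freedom does not restore recovery at subexponential cost.

**Theorem 4.7 (Unconstrained minimizers also need exponential budgets).** *Let the process be homogeneous and fix $a<1$. There is $r_0=r_0(a,\rho_0,\gamma)>0$ such that, if $m<I(\lambda)$ or $r<r_0$, every sequence that is near-optimal among all encoders satisfies $P(\hat\rho(x)\le a)\to0$.*

## 5. Discussion

**Size of the Thresholds.** The controlled experiment of Kirchhof et al. (2023) has $\kappa_{\rm pos}=2D$ and $\kappa(x)\ge1.6D$. These ratios give $I(\gamma)\approx0.470$ and $I(\lambda)\approx0.098$. At their $D=10$, the leading-order thresholds are $M\approx110$ and $K\approx41$, and they train with $M=32$ and $K=512$. This suggests why their error does not improve from $K=16$ to $K=512$, although an asymptotic theorem cannot establish that explanation. At $D=128$, the same ratios give $M\approx10^{26}$ and $K\approx5\cdot10^{20}$.

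**The Barrier Belongs to the Loss.** MCInfoNCE averages a softmax over embeddings. One can instead average first and use $\log h_{Q,\gamma}$ as the InfoNCE critic. For any $M\ge1$, this critic is optimal exactly when $h_{Q,\gamma}/h$ depends on $x$ alone (Ma & Collins, 2018; Poole et al., 2019). For uniform $Q$, both densities integrate to one in $x^+$, so they must then agree. This loss therefore has the same uniform minimizers as the idealized one. Its critic is a one-dimensional integral (Kirchhof et al., 2023, Appendix A.2) and needs no sampling.

**Scope.** Our results are asymptotic and concern the predicted uncertainty, not the locations. The sharp exponents use the uniformity assumption of the original theorem. Without it, we prove that exponential budgets are necessary but do not determine the exponents.

## 6. Conclusion

In high dimensions, the recovery guarantee of MCInfoNCE needs about $e^{\mathrm{MI}(z;z^+)}$ negatives and, on the hardest process, about $e^{\mathrm{MI}(z;z^+)-\mathrm{MI}(x;x^+)}$ Monte Carlo samples. Neither exponent can be lowered. A guarantee at polynomial cost requires a different loss, such as one that integrates over the embeddings before normalizing.

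## Appendix A. Proofs

Small constants such as $\varepsilon$ are fixed before $D\to\infty$. We write $u=z^\top z^+$ and $t=\mu(x)^\top\mu(x^+)$, and a superscript $+$ on a function means evaluation at $x^+$. The notation $Y\approx Y'$ means that $\mathbb P(|Y-Y'|>\varepsilon)\le e^{-\Omega(D)}$ for each $\varepsilon>0$.

For $c\le\gamma$, the logarithms of $k_c$, $h_{Q,c}$, $w_k$ and $W$ are at most $2D\theta+1$ in absolute value. Events of probability $o(1)$ therefore contribute $o(D)$ to their expectations.

### A.1 Auxiliary Results

We also write $\sigma$ for the law of the cosine between a fixed and a uniform vector. Its density is proportional to $(1-s^2)^{(D-3)/2}$. Laplace's method gives

$$
\sigma(T)=e^{-D\inf_TI+o(D)},\qquad Z(DI'(c))=e^{D(cI'(c)-I(c))+o(D)},\tag{3}
$$

the first uniformly over intervals $T\subseteq[-1,1]$ of length bounded below. Hence, uniformly in $u$,

$$
D^{-1}\log k_c(z,z^+)=I(c)+I'(c)(u-c)+o(1).\tag{4}
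$$

**Lemma A.1 (Uniform concentration).** *If $z$ is vMF with location $\mu$ and sharpness $a\in[0,1]$, and $v$ is a unit vector, then*

$$
\mathbb P\Big(|v^\top z-a\,v^\top\mu|>\varepsilon+\tfrac1{D-1}\Big)\le2e^{-(D-1)\varepsilon^2/2}.
$$

**Proof.** By taking limits, it suffices to treat $0<a<1$. Let $\kappa=DI'(a)$ and $\mathbb Ez=A\mu$. The covariance of $z$ has eigenvalues $A/\kappa$ and $1-A^2-(D-1)A/\kappa$. The Bessel ratio bound of Amos (1974) states that

$$
A\ge\frac{\kappa}{D/2+\sqrt{\kappa^2+D^2/4}}=a.
$$

This and the nonnegativity of the second eigenvalue give

$$
(D-1)A/\kappa\le1-A^2\le DA/\kappa .
$$

So both eigenvalues are at most $1/(D-1)$, and $a\le A\le aD/(D-1)$. Every exponential tilt of a vMF is a vMF. The log moment generating function of $v^\top z$ thus has second derivative at most $1/(D-1)$ everywhere. Apply Chernoff's bound. ∎

**Chains.** The $(a,c,a^+)$-chain $v\to z\to z^+\to v^+$ starts from a uniform $v$ and takes three vMF steps with these sharpnesses. By Lemma A.1, it satisfies $u\approx c$ and $v^\top v^+\approx aca^+$, uniformly in $a$ and $a^+$.

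The vMF kernel is symmetric, so the chain has a second description. Draw independent uniform $v,v^+$, draw $z,z^+$ independently around them with sharpnesses $a,a^+$, and reweight by $k_c(z,z^+)$. Let $\mathbb P_s$ be the law of $u$ before reweighting, given $v^\top v^+=s$. The chain's cosine $v^\top v^+$ then has density

$$
g_{a,a^+}(s)=\mathbb E_s\,k_c
$$

with respect to $\sigma$. Rotating $v^+$ and $z^+$ together in a plane containing $v$ and $v^+$ couples $u\sim\mathbb P_s$ with $u'\sim\mathbb P_{s'}$ so that

$$
|u-u'|\le|\arccos s-\arccos s'|.\tag{5}
$$

In particular, $D^{-1}\log g_{a,a^+}$ is $I'(c)$-Lipschitz in the angle. The integral of $g_{a,a^+}$ over a small fixed window around $aca^+$ tends to one. With (3), this gives, uniformly in $a$ and $a^+$,

$$
D^{-1}\log g_{a,a^+}(aca^+)=I(aca^+)+o(1).\tag{6}
$$

**Lemma A.2 (Typical pairs of a uniform encoder).** *Let $Q$ be uniform, and let $P_{Q,c}$ be the probability law*

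$$
P(dx)\,P(dx^+)\,Q(dz|x)\,Q(dz^+|x^+)\,k_c(z,z^+).
$$

*Write $a=\hat\rho(x)$, $a^+=\hat\rho(x^+)$ and $\hat t=\hat\mu^\top\hat\mu^+$. Under $P_{Q,c}$,*

$$
a(\hat t-aca^+)\approx0,\qquad D^{-1}\log h_{Q,c}\approx I(aca^+).
$$

**Proof.** By uniformity, $(x,z)$ has law $P(dx)Q(dz|x)$, and given $(x,z)$, the vector $z^+$ is vMF around $z$ with sharpness $c$. Lemma A.1 and symmetry give

$$
u\approx c,\quad\hat\mu^\top z\approx a,\quad\hat\mu^\top z^+\approx ac,\quad(\hat\mu^+)^\top z^+\approx a^+,\quad(\hat\mu^+)^\top z\approx a^+c .
$$

Given $(x,x^+,z^+)$, the vector $z$ is again vMF, possibly a point mass. Its sharpness times its location has the form $\alpha_1\hat\mu+\alpha_2z^+$ with $\alpha_1,\alpha_2\ge0$. This vector has norm at most one, so $\alpha_1,\alpha_2\le2$ whenever $\hat\mu^\top z^+\ge-\frac12$. Applying Lemma A.1 conditionally, in the directions $\hat\mu$, $z^+$ and $\hat\mu^+$, yields

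$$
a\approx\alpha_1+\alpha_2ac,\qquad c\approx\alpha_1ac+\alpha_2,\qquad a^+c\approx\alpha_1\hat t+\alpha_2a^+ .
$$

The first two relations give $a(1-c^2)\approx\alpha_1(1-a^2c^2)$. The last two give $\alpha_1(\hat t-aca^+)\approx0$. This proves the first claim.

We have $h_{Q,c}=g_{a,a^+}(\hat t)$. On $\{a\ge\delta\}$, the second claim follows from the first, (6), and the Lipschitz bound. On $\{a<\delta\}$, we have $|\log k_a|\le2DI'(\delta)$. Hence $|D^{-1}\log h_{Q,c}|\le2I'(\delta)$, while $I(aca^+)\le I(\delta)$. Taking $\delta$ small finishes the proof. ∎

The data law is $P_{P,\gamma}$, and $\rho\ge\rho_0>0$. With $\bar t=\gamma\rho\rho^+\ge\lambda$, the lemma shows that positive pairs satisfy

$$
t\approx\bar t,\qquad D^{-1}\log h\approx I(\bar t),\qquad \mathrm{MI}=D\,\mathbb EI(\bar t)+o(D).\tag{7}
$$

**Lemma A.3 (The denominator).** *Let $Q$ be uniform, $m>0$ and $n=\theta b-I(b)$. For each $k$, conditionally on $x$, $x^+$ and all pairs $(z_l,z_l^+)$,*

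$$
\mathbb P\big(N_k>e^{D(n+\varepsilon)}\big)=o(1),\qquad \mathbb P\big(N_k<e^{D(n-\varepsilon)}\big)\le\exp(-e^{\Omega(D)}).
$$

**Proof.** The $M$ cosines in $N_k$ are conditionally independent with law $\sigma$. Put $\beta=I'(b)/\theta\le1$. Subadditivity of $y^\beta$ gives

$$
\mathbb EN_k^\beta\le M^{1-\beta}Z(DI'(b))=e^{D\beta n+o(D)},
$$

because either $\beta=1$ or $m=I(b)$. Markov's inequality proves the first bound.

Fix $b'<b$ close to $b$ and put $p=\sigma([b',1])$. Then $Mp\ge e^{\Omega(D)}$. Except with probability $e^{-Mp/8}$, at least $Mp/2$ of the cosines exceed $b'$. In that case $N_k\ge\frac p2e^{D\theta b'}\ge e^{D(n-\varepsilon)}$. ∎

We use this lemma together with $\theta u-n=\phi(u)$ and

$$
\tfrac12\min\{M,e^{D\theta u_k}/N_k\}\le w_k\le\min\{M,e^{D\theta u_k}/N_k\}.\tag{8}
$$

### A.2 Proof of Proposition 4.1

Outside an event of doubly exponentially small conditional probability, Lemma A.3 and (8) give

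$$
D^{-1}\log w_k\le\min\{m,\phi(u_k)\}+\varepsilon .
$$

The exceptional event is negligible in the conditional expectations below, since $w_k\le e^{2D\theta}$ and $h_{Q,c}\ge e^{-2D\theta}$.

We claim that $\min\{m,\phi(u)\}\le I(b)+I'(b)(u-b)$. If $b=\gamma$, the right side equals $\phi(u)$. Otherwise $m=I(b)$, and the right side is a convex combination of $m$ and $\phi(u)$. By (4),

$$
\mathbb E[W\mid x,x^+]\le e^{3\varepsilon D}h_{Q,b}(x,x^+).
$$

Jensen's inequality and $\mathbb E\log h_{Q,b}=\mathrm{MI}-\Delta_b(Q)$ give (1).

For (2), let $\beta=I'(c)/\theta<1$. Then $\beta\phi(u)=\beta\phi(c)+I'(c)(u-c)$. From $W^\beta\le K^{-\beta}\sum_kw_k^\beta$ and (4),

$$
\mathbb E[W^\beta\mid x,x^+]\le K^{1-\beta}e^{D(\beta\phi(c)-I(c)+3\varepsilon)}\,h_{Q,c}(x,x^+).
$$

Apply Jensen's inequality and divide by $\beta$. ∎

### A.3 Proof of Proposition 4.2

By Jensen's inequality, the loss at $K=\infty$ is at most the loss at any finite $K$. We may therefore assume $K<\infty$.

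Fix $\varepsilon$, and then a sufficiently small $\delta$. By (7), we may restrict to pairs with $|t-\bar t|\le\delta$. The predicted sharpnesses $a,a^+$ of such a pair satisfy $aca^+=\bar t$. Concentration of the $(a,c,a^+)$-chain, followed by (3) and (4), gives

$$
\frac12\le\int_{|s-\bar t|\le\delta}\mathbb E_s\big[k_c\mathbf 1\{|u-c|\le\delta\}\big]\,d\sigma(s)\le e^{D(I(c)-I(\bar t)+\varepsilon)}\sup_{|s-\bar t|\le\delta}\mathbb P_s(u\ge c-\delta).
$$

By the coupling (5),

$$
p:=\mathbb P_t(u\ge c-\varepsilon)\ge\tfrac12e^{-D(I(c)-I(\bar t)+\varepsilon)} .
$$

Since $\bar t\ge\lambda$ and $r>I(c)-I(\lambda)$, we have $Kp\to\infty$ uniformly, provided $\varepsilon$ is small. With probability $1-o(1)$, at least $Kp/2$ indices therefore have $u_k\ge c-\varepsilon$. In the homogeneous case with $c=\lambda$, the encoder is deterministic and $p=1$, so this holds for every $K$.

By Lemma A.3 and Markov's inequality, with probability $1-o(1)$ at least half of these indices also have $N_k\le e^{D(n+\varepsilon)}$. This step does not need independence across $k$. As $\phi(c)\le m$, (8) yields

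$$
W\ge\frac p8\,e^{D(\phi(c-\varepsilon)-\varepsilon)} .
$$

Take logarithms and expectations, use (7), and let $\varepsilon\to0$. ∎

### A.4 Proof of Proposition 4.3

For any event $F$ determined by $(x,x^+)$, the data processing inequality gives

$$
P(F)\le\frac{\Delta_c(Q)+\log2}{\log(1/P_{Q,c}(F))}.
$$

Lemma A.2 thus implies $D^{-1}\log h_{Q,c}-I(c\hat\rho\hat\rho^+)\to0$ in probability under the data law. Since $\mathbb E[h_{Q,c}/h]=1$, we also have

$$
\mathbb E|\log(h/h_{Q,c})|\le\Delta_c(Q)+2=o(D).
$$

With (7), we conclude that $c\hat\rho\hat\rho^+-\gamma\rho\rho^+\to0$ in probability.

Put $y=\sqrt{c/\gamma}\,\hat\rho/\rho$ and $f=(y-1)/(y+1)\in[-1,1]$. Then $yy^+\to1$, so

$$
f+f^+=\frac{2(yy^+-1)}{(y+1)(y^++1)}\to0
$$

in probability. The kernel $k_\gamma$ is positive semidefinite, being the exponential of an inner product. Hence so is $h$, and $\mathbb E[ff^+]\ge0$. It follows that $2\mathbb Ef^2\le\mathbb E(f+f^+)^2\to0$. So $y\to1$ in probability. ∎

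### A.5 Proof of Proposition 4.4

Let $\mathbb P^\otimes$ be the training distribution with $x^+$ drawn independently of $x$. The actual training distribution $\mathbb P$ has density $h$ with respect to it. The next lemma says that a noisy embedding $z\sim Q(\cdot|x)$ cannot locate a cap around $\mu(x)$, however $\hat\mu$ is chosen.

**Lemma A.4.** *Let the process be isotropic, and fix $a<1$ and $0<s_0\le\lambda$. There is $\eta\in(0,I(s_0))$ with the following property. Let $Q$ be any encoder, and let $F$ be an event determined by $z$, $x^+$, the negatives, and the embeddings of $x^+$ and the negatives. If $\mathbb P^\otimes(F\mid z)\le\alpha$ for all $z$, then for each $s\in[s_0,\lambda]$ and large $D$,*

$$
\mathbb P^\otimes\big(\hat\rho(x)\le a,\ t\ge s,\ F\big)\le\sqrt\alpha\;e^{-D(I(s)/2+\eta)} .
$$

**Proof.** Put $B=2I'(a)$ and define

$$
f_z(v)=\mathbb E\big[\mathbf 1\{\hat\rho(x)\le a\}\,k_{\hat\rho(x)}(\hat\mu(x),z)\ \big|\ \mu(x)=v\big]\le e^{BD},
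$$

$$
G_z(y)=\int f_z(v)\,\mathbf 1\{v^\top y\ge s\}\,d\sigma(v).
$$

The vector $\mu(x^+)$ is uniform. By Cauchy–Schwarz, the probability in question is at most $\sqrt\alpha\int\|G_z\|_{L^2(\sigma)}\,d\sigma(z)$. Moreover,

$$
\|G_z\|^2=\iint f_z(v)f_z(v')\,\sigma\{y:v^\top y\ge s,\ v'^\top y\ge s\}\,d\sigma(v)\,d\sigma(v').
$$

Choose $\delta>0$ so small that balls of radius $\delta$ have measure at most $e^{-(B+1)D}$ for large $D$, and $\lambda<\sqrt{1-\delta^2/4}$. Put $s'=s/\sqrt{1-\delta^2/4}$. Choose $\eta\in(0,I(s_0))$ with $4\eta\le\min\{1,I(s')-I(s)\}$ for all $s\in[s_0,\lambda]$.

Let $\bar f(z)=\int f_z\,d\sigma$. Pairs with $\|v-v'\|<\delta$ contribute at most $\bar f(z)e^{-D}\sigma([s,1])$. For the other pairs, the intersection of the two caps lies in a cap of cosine $s'$ around their midpoint. They contribute at most $\bar f(z)^2\sigma([s',1])$. Thus

$$
\|G_z\|\le(1+\bar f(z))\,e^{-D(I(s)/2+2\eta)+o(D)} .
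$$

The lemma follows from $\int\bar f\,d\sigma\le1$. ∎

**Step 1: the law of $t$.** By isotropy, $\rho$ and $\rho^+$ are independent. Given them, $t$ is distributed as the cosine $v^\top v^+$ of the $(\rho,\gamma,\rho^+)$-chain. Let $\nu$ be this law for $\rho=\rho^+=\rho_0$.

The Gram matrix $\Gamma$ of four independent uniform vectors has density proportional to $(\det\Gamma)^{(D-5)/2}$ on positive definite matrices with unit diagonal (Muirhead, 1982, Section 5.1). The chain multiplies this by $e^{D\ell(\Gamma)}$ with $\ell$ linear. Laplace's method gives $\nu(T)=e^{-D\inf_TJ+o(D)}$ for intervals $T$ of positive length, where

$$
J(s)=\min_{\Gamma_{14}=s}\big\{-\tfrac12\log\det\Gamma-\ell(\Gamma)\big\}+\text{const},\qquad\min J=0 .
$$

The expression in braces is strictly convex. So $J$ is finite and convex on $(-1,1)$ and has a unique zero, which must be $\lambda$ by concentration. In particular, $J$ is strictly decreasing on $(-1,\lambda]$. Define

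$$
E^*=\min_{0\le s\le\lambda}\big\{J(s)+(I(s)-m)_+\big\},
$$

and let $s_0$ attain the minimum. Then $s_0>0$, because $J(s)\le(1-s/\lambda)J(0)$ while $I(s)=O(s^2)$.

We also need that $t$ stochastically dominates $\nu$. If $f_1,f_2$ are nondecreasing and $\omega$ is a unit vector, then $\Psi(v)=\int f_1(\omega^\top y)f_2(v^\top y)\,d\sigma(y)$ is nondecreasing in $\omega^\top v$. Indeed, let $\omega^\top v\ge\omega^\top v'$ and let $y\mapsto\tilde y$ be the reflection exchanging $v$ and $v'$. Then

$$
2(\Psi(v)-\Psi(v'))=\int[f_1(\omega^\top y)-f_1(\omega^\top\tilde y)]\,[f_2(v^\top y)-f_2(v'^\top y)]\,d\sigma(y)\ge0,
$$

since both brackets weakly have the sign of $y^\top(v-v')$. Applying this twice shows that, in a chain, $\mathbb P(v^\top v^+\ge s\mid v,z)$ is nondecreasing in $v^\top z$. By monotone likelihood ratios, $v^\top z$ increases stochastically with $\rho$. The same holds for $\rho^+$ by symmetry, which proves the domination.

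**Step 2: a point encoder.** The encoder $\hat\mu=\mu$, $\hat\rho=1$ is uniform. Given $t=s$, its cross-entropy is

$$
\Lambda(s)=\mathbb E\log\Big(1+\sum_je^{D\theta(t_j-s)}\Big),
$$

where the $t_j\sim\sigma$ are independent. This function is decreasing and $O(D)$. For $0<s\le\lambda$, put $\beta=I'(s)/\theta$. The inequality $\log(1+y)\le y^\beta/\beta$ gives

$$
\Lambda(s)\le\beta^{-1}M\,Z(DI'(s))\,e^{-DsI'(s)}=e^{D(m-I(s))+o(D)} .
$$

Split $[-1,1]$ into $[-1,0]$, $[\lambda,1]$ and a fine partition of $[0,\lambda]$. Step 1 then yields

$$
\inf\bar{\mathcal L}\le\int\Lambda\,d\nu\le e^{-DE^*+o(D)} .\tag{9}
$$

**Step 3: an arbitrary encoder.** Since $-\log y\ge1-y$, for every $K$ we have

$$
\bar{\mathcal L}(Q)\ge1-\mathbb E[w_1/M]\ge\tfrac12\,\mathbb P\big(\max_jz^\top z_j^-\ge z^\top z^+\big),
$$

where the embeddings are those with $k=1$. Let $q=\int Q(\cdot|x)\,dP(x)$. For $\alpha\in(0,1)$, choose quantiles $\zeta(z)$ with

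$$
q\{y:z^\top y>\zeta(z)\}\le\alpha\le q\{y:z^\top y\ge\zeta(z)\},
$$

and put $F=\{z^\top z^+>\zeta(z)\}$. Then $\mathbb P^\otimes(F\mid z)\le\alpha$. The negatives are independent of $(z,z^+)$, so

$$
\bar{\mathcal L}(Q)\ge\tfrac12\,\mathbb P(F^c)\big(1-(1-\alpha)^M\big)\ge\tfrac14\,\mathbb P(F^c)\min\{1,M\alpha\}.\tag{10}
$$

Take $\eta$ from Lemma A.4. There is $s\in[s_0,\lambda]$ with

$$
E':=J(s)+(I(s)-\eta-m)_+<E^* .
$$

If $I(s_0)>m$, take $s=s_0$. Otherwise $s_0<\lambda$, and a slightly larger $s$ works. Set $\alpha=e^{-D(I(s)-\eta)}$ and

$$
S=\{x:\rho(x)=\rho_0,\ \hat\rho(x)\le a\},\qquad H=\{x\in S,\ \rho^+=\rho_0,\ s\le t\le s+\varepsilon\}.
$$

We may assume $P(S)\ge e^{-D\eta/4}$, as otherwise we are done. Isotropy and Lemma A.4 give

$$
\mathbb P^\otimes(H)\ge P(S)\,p_0\,e^{-DI(s)-o(D)},\qquad \mathbb P^\otimes(H\cap F)\le e^{-D(I(s)+\eta/2)} .
$$

So $F^c$ contains at least half of the $\mathbb P^\otimes$-mass of $H$. On $H$, the density $h=g_{\rho_0,\rho_0}(t)$ varies by a factor of at most $e^{O(\varepsilon)D}$, by (5). Therefore

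$$
\mathbb P(F^c)\ge\tfrac12e^{-O(\varepsilon)D}\,\mathbb P(H)\ge P(S)\,e^{-D(J(s)+O(\varepsilon))} .
$$

Now (10) gives $\bar{\mathcal L}(Q)\ge P(S)\,e^{-D(E'+O(\varepsilon))}$. Near-optimality and (9) imply $P(S)\le e^{-D(E^*-E'-O(\varepsilon))}$. Take $\varepsilon$ small. ∎

### A.6 Proofs of Theorems 4.5 and 4.6

We begin with Theorem 4.5. If $m<I(\lambda)$, then $c<\lambda$, and Proposition 4.4 gives $\hat\rho\to1$.

Otherwise $\lambda\le c\le b$, and $\mathrm{MI}=DI(\lambda)+o(D)$. Apply Proposition 4.2 at $\lambda$ if $c=\lambda$, and at values $c'\uparrow c$ if $c>\lambda$. Near-optimality gives

$$
-\mathcal L(Q)\ge D\big(I(\lambda)+\phi(c)-I(c)\big)-o(D).
$$

If $c=b$, the right side is $\mathrm{MI}-o(D)$, and (1) gives $\Delta_c(Q)=o(D)$. If $c<b$, then $r=I(c)-I(\lambda)$. The right side is then $D(\phi(c)-r)-o(D)$, and (2) gives $\Delta_c(Q)=o(D)$. In both cases Proposition 4.3 yields $\hat\rho\to\sqrt{\lambda/c}=\rho_0\sqrt{\gamma/c}$.

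By Lemma A.1, the credible set lies in $\{y:\hat\mu^\top y\ge\hat\rho-o(1)\}$, while the true latent satisfies $\hat\mu^\top R_Dz\le\rho_0+o(1)$ with probability tending to one. If $c<\gamma$, the limit of $\hat\rho$ exceeds $\rho_0$, so the coverage vanishes.

For Theorem 4.6, Proposition 4.2 at $c=b$ gives $-\mathcal L(Q)\ge\mathrm{MI}-o(D)$. Then (1) gives $\Delta_b(Q)=o(D)$, and Proposition 4.3 applies. ∎

### A.7 Proof of Theorem 4.7

By Proposition 4.4, we may assume $m\ge I(\lambda)$. Let $r_0=\eta$ be given by Lemma A.4 with $s_0=\lambda/2$, and suppose $r<r_0$.

Let $\beta=I'(\lambda)/\theta$, and let $\mu'$ be the last $D-1$ coordinates of $\mu$, normalized to unit length. Consider the point encoder $\hat\mu=(\sqrt{1-\beta},\sqrt\beta\,\mu')$. Its first coordinate cancels in $w_k$, which leaves the embedding $\mu'$ at inverse temperature $DI'(\lambda)$. The positive cosine of $\mu'$ tends to $\lambda$ in probability, by (7). The average over negatives has mean $e^{D(\lambda I'(\lambda)-I(\lambda))+o(D)}$. Markov's inequality and (8) show that this encoder has $-\mathcal L\ge DI(\lambda)-o(D)$.

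A near-optimal $Q$ therefore satisfies $\mathbb E\log(W/h)\ge-o(D)$. Under $\mathbb P^\otimes$, the positive and the negatives are exchangeable given $z_1$, so

$$
\mathbb E^\otimes[w_1\mid z_1]=\frac{M}{M+1}\le1 .
$$

Hence $\mathbb E[W/h]\le1$, and so $\mathbb E|\log(W/h)|=o(D)$. By (7), $D^{-1}\log W\to I(\lambda)$ in probability. With probability $1-o(1)$, some $w_k$ is thus at least $e^{D(I(\lambda)-\varepsilon)}$.

Let $F$ be the event that $w_1$ is this large. Markov's inequality gives $\mathbb P^\otimes(F\mid z_1)\le e^{-D(I(\lambda)-\varepsilon)}$. Using (7), a union bound over $k$, and Lemma A.4, we obtain

$$
P(\hat\rho\le a)\le o(1)+Ke^{D(I(\lambda)+\varepsilon)}\,\mathbb P^\otimes\big(\hat\rho\le a,\ t\ge\lambda-\varepsilon,\ F\big)\le o(1)+e^{D(r-\eta+O(\varepsilon))}.
$$

For small $\varepsilon$, this tends to zero. ∎
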